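# A Fourth-Root Law for the Sampling Error of the CVaR Model of Affine Stochastic Vector Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the conditional value-at-risk (CVaR) model of a stochastic vector variational inequality problem can be solved from $N$ independent samples. Luo and Zhang proved that its smoothed sample average approximation is consistent. We fix the confidence level and consider bounded affine data satisfying the standard convexity condition for the regularized gap function. With $n$ variables, $m$ criteria and smoothing parameter $\mu$, the minimax error in the objective is, up to logarithmic factors,

$$\min\{\min(n,m)^{1/4}N^{-1/2},\ (\mu N)^{-1/2},\ N^{-1/3}\},$$

provided that $n,m$ exceed a constant and $\mu$ is below a constant. For $\mu=0$, large $n=m=d$ and $N\ge\ln d$, we find the error up to constant factors. In that case the method of Luo and Zhang, with a small smoothing parameter, is optimal once $N\ge d^{3/2}\ln^2 d$. The lower bound applies to every method. It shows that the dimension-free Monte Carlo rate of the scalar CVaR model does not extend to the vector model.

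## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex. A variational inequality for a map $F$ asks for $x^*\in X$ with $(x-x^*)^TF(x^*)\ge0$ for all $x\in X$. When there are $m$ criteria and the data depend on a random vector $\xi$, one obtains the stochastic vector variational inequality problem (SVVIP): find $x^*\in X$ such that, almost surely,

$$\big((x-x^*)^TF_1(x^*,\xi),\dots,(x-x^*)^TF_m(x^*,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+\qquad\forall x\in X. \tag{1}$$

Such a point seldom exists, so (1) is replaced by a deterministic model. For scalar problems, two common choices are to minimize the expectation of a residual [1] or its CVaR [2]. For (1), Zhao, Zhang, Yang and Lin [3] combined the criteria with a weight vector $\lambda$ and minimized the expected regularized gap over $(x,\lambda)$; see also [4]. Luo and Zhang [5] minimized the CVaR of this gap. They smoothed the objective, replaced the expectation by a sample average, and proved that accumulation points of global solutions are optimal with probability one. We ask how far this statement can be made quantitative.

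The available theory gives two benchmarks. Uniform convergence bounds the error by $\sqrt{(n+m)/N}$, up to logarithms [6]. For convex problems, stochastic approximation gives $N^{-1/2}$ in every dimension [7], and this includes CVaR minimization [8, 9]. Sample average approximation can be worse in high dimension [10–12], but its additional error is only about $n/N$ [13]. The lower bounds of [10–12] concern particular algorithms. Besbes and Rieger [14] found a slower minimax rate for a different criterion, in which the CVaR is also taken over the training sample.

Under the standard convexity condition, the model of [5] is convex in $x$ and in $\lambda$ separately, but not jointly. We show that its error lies strictly between the two benchmarks. Write $d=\min\{n,m\}$ and

$$r=\min\Big\{\frac{d^{1/4}}{\sqrt N},\ \frac1{\sqrt{\mu N}},\ \frac1{N^{1/3}}\Big\}, \tag{2}$$

where the middle term is omitted for $\mu=0$. For a fixed confidence level and bounded affine data satisfying this condition (Assumption A below), we prove the following.

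* If $d$ is large and $\mu$ is small, every method has worst-case error at least $cr$ (Theorem 1).
* For $m,N\ge2$ and $\mu\le1$, some method has error at most $Kr\ln^2(mN)$ (Theorem 3).
* For large $n=m=d$ and $\mu=0$, the minimax error has exact order $d^{1/4}/\sqrt N$ when $N\ge d^{3/2}$, and $(\ln d/N)^{1/3}$ when $\ln d\le N\le d$. The intermediate range is also determined (Corollary 1).

The loss is caused by the combination of CVaR and the weights. It is absent for $m=1$, and it is at most logarithmic for the expected residual model (Corollary 2).

Several ingredients are borrowed. Our rare scenarios adapt Feldman's maxima over subsets of a code [11]. The upper bounds use Maurey's sampling argument [15], chaining, and the observation of Carmon, Livni and Yehudayoff [13] that a Bregman remainder with small mean has small variance. There are two new steps. The first is a construction in which CVaR and the weights force $x$ to be a codeword, so that no method can hedge by averaging. The second is an entropy bound for the nearly optimal points of the nonconvex model.

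Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The positive constants $c,K$ may change from line to line and depend only on the confidence level $\alpha$ and the data bound $L$. We write $P\varphi=\mathbb E\varphi(\xi)$ and $\|\varphi\|_P^2=P\varphi^2$, and $P_N$ is the empirical measure.

Section 2 collects preliminaries, and Section 3 defines the model and its minimax error. Section 4 proves the lower bound. Section 5 treats the global solutions of the approximation problem of [5], Section 6 matches the lower bound, and Section 7 concludes.

## 2. Preliminaries

Let $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$ and $F_\lambda=\sum_j\lambda_jF_j$. The regularized gap function [16], with parameter $1$ and the Euclidean norm, is

$$g(x,\lambda,\xi)=\max_{y\in X}\Big\{(x-y)^TF_\lambda(x,\xi)-\tfrac12\|x-y\|^2\Big\}. \tag{3}$$

Fix $L\ge13$.

**Assumption A.** The set $X$ is a nonempty closed convex subset of the unit ball. The maps are $F_j(x,\xi)=M_j(\xi)x+q_j(\xi)$, with measurable coefficients satisfying

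$$\|M_j(\xi)\|\le L,\qquad \|q_j(\xi)\|\le L,\qquad M_j(\xi)+M_j(\xi)^T\succeq I .$$

The last condition is Fukushima's convexity condition [16]. It makes the expression in braces in (3) convex in $x$. Hence $g$ is convex in $x\in\mathbb R^n$, and it is clearly convex in $\lambda$.

Put $B=6L$. On $X\times\Lambda$ we have $0\le g\le B$, $\|\nabla_xg\|\le B$ and $\|\nabla_\lambda g\|_\infty\le B$. Moreover, $g=\Gamma_x(F_\lambda(x,\xi))$ for a function $\Gamma_x$ with

$$\nabla\Gamma_x(z)=x-\operatorname{Proj}_X(x-z). \tag{4}$$

For $x\in X$, this gradient is $1$-Lipschitz and has norm at most $2$.

In the following standard results, $C_0$ is an absolute constant.

**Lemma 1** (Bernstein's inequality, see [17]). If $|\varphi|\le A$ and $P\varphi^2\le v$, then with probability at least $1-e^{-t}$,

$$(P-P_N)\varphi\le\sqrt{2vt/N}+At/N .$$

For a family of at most $e^H$ such functions, $H\ge1$, we have $\mathbb E\max|(P-P_N)\varphi|\le C_0(\sqrt{vH/N}+AH/N)$.

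**Lemma 2** (Sudakov's inequality, see [18]). If $\mathbb E\|\gamma(\xi)\|^2\le A^2$, then $\{\gamma^Tv:\|v\|\le D\}$ can be covered by at most $\exp(C_0A^2D^2/t^2)$ balls of radius $t$ in $L^2(P)$.

**Lemma 3** (see [19, Chapter 7]). Let $\varphi(\cdot,\xi)$ be convex on a Euclidean space, with finite expectation everywhere. If $v^\circ$ minimizes this expectation on a closed convex set $V$, there is a measurable $\gamma(\xi)\in\partial\varphi(v^\circ,\xi)$ with $(\mathbb E\gamma)^T(v-v^\circ)\ge0$ for all $v\in V$.

**Lemma 4** (see [7]). Let $\varphi(\cdot,\xi)$ be convex on a compact convex set $V$. If $V$ has diameter $D$ and the subgradients have norm at most $A$, stochastic approximation with $N$ samples minimizes $\mathbb E\varphi$ with expected error at most $C_0AD/\sqrt N$. If $V=\Lambda$, $m\ge2$ and the subgradients have $\ell_\infty$ norm at most $A$, its entropic version has expected error at most $C_0A\sqrt{\ln m/N}$.

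## 3. The CVaR Model and Its Approximation Problems

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Let $h_0(t)=\max\{t,0\}$ and $h_\mu(t)=\mu\ln(1+e^{t/\mu})$ for $0<\mu\le1$. These functions are convex, nondecreasing and $1$-Lipschitz. They satisfy $0\le h_\mu-h_0\le\mu\ln2$, and $h_\mu''\le1/(4\mu)$ for $\mu>0$.

For $\theta=(x,\lambda,u)$, set

$$f_\theta(\xi)=u+\beta^{-1}h_\mu\big(g(x,\lambda,\xi)-u\big),\qquad \Theta(\theta)=Pf_\theta,\qquad R_P(x,\lambda)=\min_{u\in\mathbb R}\Theta(x,\lambda,u). \tag{5}$$

For $\mu=0$, $R_P$ is the CVaR of $g$ [20], and its minimization over $X\times\Lambda$ is the model of [5]. We take this model as given and use no equivalence with (1). The smoothed sample average approximation (SSAA) problem is

$$\min_{\theta\in X\times\Lambda\times\mathbb R}\ P_Nf_\theta . \tag{6}$$

For $\mu>0$, the minimizing $u$ solves $Ph_\mu'(g-u)=\beta$. For $\mu=0$, it lies in $[0,B]$. Thus, for every distribution, it belongs to

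$$U=\big[-|\ln(\alpha/\beta)|,\ B+|\ln(\alpha/\beta)|\big].$$

The additional constraint $u\ge0$ in [5] does not change the minimum when $\mu=0$ or $\alpha\ge1/2$.

**Definition 1.** A *method* knows $X$, the maps $F_j$, $\alpha$ and $\mu$. It receives $N$ independent samples from an unknown law $P$ and returns $(\hat x,\hat\lambda)\in X\times\Lambda$, possibly at random. The *minimax error* is

$$\mathcal E_\mu(n,m,N)=\sup_{X,F}\ \inf_{\text{methods}}\ \sup_P\ \mathbb E\big[R_P(\hat x,\hat\lambda)-\min R_P\big],$$

where $(X,F)$ ranges over the data satisfying Assumption A.

## 4. A Lower Bound for Every Method

The instance below has two kinds of scenarios. The ordinary ones create exponentially many well-separated optimal points. The rare ones decide which of these points is best.

**Lemma 5.** There is a constant $K_1\ge4$ with the following property. Let $k,\ell$ be positive integers with $K_1k\le\ell\le\min\{m,n/2\}$, and let $0\le\mu\le\beta/(256\sqrt k)$. Then, for every $N\ge1$,

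$$\mathcal E_\mu(n,m,N)\ge c\min\Big\{\frac1{\sqrt k},\ k^{1/4}\sqrt{\frac{\ln(\ell/k)}N}\Big\}. \tag{7}$$

*Proof.* We may assume $m=\ell$, since repeating a criterion only splits its weight. Put

$$a=k^{-1/2},\qquad \nu=\beta/32,\qquad \eta=(\alpha\beta/8)^2,\qquad p=\beta a/(256B).$$

*Step 1: a family of sets.* Let $z=\lfloor\ell/k\rfloor$, and take $k$ disjoint blocks of size $z$ in $\{1,\dots,\ell\}$. There are $z^k$ sets consisting of one element from each block. Each of them meets at most $2^kz^{k-\eta k}$ such sets in more than $\eta k$ elements. If $K_1$ is large, greedy selection therefore gives at least $z^{\eta k}2^{-k}\ge z^{\eta k/2}$ sets with pairwise intersections of size at most $\eta k$.

Let $T=\lfloor\frac12\eta k\log_2z\rfloor$, and label $2^T$ of these sets as $A_\sigma$, $\sigma\in\{\pm1\}^T$. Then $T\ge ck\ln(\ell/k)$ and $1+\ell+2T\le2\ell\le n$. By increasing $K_1$, we can make $T$ exceed any given constant.

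*Step 2: the instance.* Choose orthonormal vectors $e_0,e_1,\dots,e_\ell$ and $e_{t,b}$, for $1\le t\le T$ and $b=\pm1$. Identify $\lambda$ with $\sum_{j=1}^\ell\lambda_je_j$, and write $x_0=e_0^Tx$. Let $X$ be the convex hull of the following *generators*, all of norm at most $1$:

$$\pm e_0,\qquad w_\sigma=a\sum_{j\in A_\sigma}e_j,\qquad \tfrac12e_{t,b},\qquad v_{t,\sigma}=\tfrac12e_{t,\sigma_t}+\tfrac18(w_\sigma+e_0).$$

Note that $w_\sigma^Tw_\tau\le\eta\le1/4$ for $\sigma\ne\tau$.

An *ordinary scenario* is a sign vector $(\epsilon_0,\dots,\epsilon_\ell)$, for which

$$F_j(x)=\tfrac12x+\tfrac12\epsilon_0(e_0e_j^T-e_je_0^T)x-\epsilon_0\big(\tfrac92+\nu\epsilon_j\big)e_0 .$$

A *rare scenario* is a pair $(t,b)$, for which

$$F_j(x)=\tfrac12x-12e_{t,b}+\tfrac18e_0\qquad\text{for all }j .$$

Assumption A holds. Under the reference law $P_0$, the scenario is uniform among the ordinary ones with probability $1-p$, and uniform among the rare ones with probability $p$.

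*Step 3: the gap function.* In every scenario, $F_\lambda(x)=\frac12x+Sx+q$ with $S$ skew-symmetric. Hence

$$g=q^Tx+\max_{y\in X}\Big\{y^T\big(\tfrac12x-Sx-q\big)-\tfrac12\|y\|^2\Big\}. \tag{8}$$

A point $y^\circ\in X$ is the maximizer if $\chi^T(y^\circ-y)\ge0$ for all generators $y$, where $\chi=\frac12x-Sx-q-y^\circ$.

In an ordinary scenario, put $Y=\nu\sum_{j\ge1}\lambda_j\epsilon_j\in[-1,1]$ and take $y^\circ=\epsilon_0e_0$. Then $\chi=(\frac12x-Sx)+\epsilon_0(\frac72+Y)e_0$, and $\|\frac12x-Sx\|\le1$. Every other generator satisfies $\epsilon_0e_0^T(y^\circ-y)\ge\frac78$. Thus $\chi^T(y^\circ-y)\ge\frac52\cdot\frac78-2>0$, and (8) gives

$$g(x,\lambda,\xi)=(4+Y)(1-\epsilon_0x_0)-\tfrac12\lambda^Tx\qquad\text{on }X\times\Lambda. \tag{9}$$

In the rare scenario $(t,b)$, we only need the value at $x=w_\sigma$.

* If $b\ne\sigma_t$, take $y^\circ=\frac12e_{t,b}$. Then $\chi=\frac12w_\sigma+\frac{23}2e_{t,b}-\frac18e_0$ and $\chi^Ty^\circ=\frac{23}4$. If $\tau_t=b$, then $\tau\ne\sigma$, so $\chi^Tv_{t,\tau}\le\frac{23}4+\frac{4\eta-1}{64}\le\frac{23}4$.
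* If $b=\sigma_t$, take $y^\circ=v_{t,\sigma}$. Then $\chi=\frac38w_\sigma+\frac{23}2e_{t,b}-\frac14e_0$ and $\chi^Ty^\circ=\frac{23}4+\frac1{64}$. The generator $\frac12e_{t,b}$ gives $\frac{23}4$. Each $v_{t,\tau}$ with $\tau_t=b$ and $\tau\ne\sigma$ gives at most $\frac{23}4+\frac{3\eta-2}{64}$.

In both cases, the remaining generators are orthogonal to $e_{t,b}$ and satisfy $\chi^Ty\le1$. So $y^\circ$ is the maximizer, and

$$g\big(w_\sigma,\lambda,(t,b)\big)=\tfrac{47}8+\tfrac1{32}\mathbf 1\{b=\sigma_t\}. \tag{10}$$

*Step 4: under $P_0$, every optimal $x$ is some $w_\sigma$.* Write $\Theta_0,R_0$ for the functions (5) under $P_0$. Let $\bar R$ be the unsmoothed CVaR of $g$ under the uniform law on ordinary scenarios. Comparing the objectives at each $u$ gives

$$|R_0-\bar R|\le(pB+\mu)/\beta\le a/128. \tag{11}$$

The weight $\omega=1+\alpha\operatorname{sign}Y$ has mean $1$ and takes values in $[0,1/\beta]$. Therefore $\bar R\ge\mathbb E[\omega g]$. The bound $\mathbb EY^4\le3(\mathbb EY^2)^2$ and Hölder's inequality give $\mathbb E|Y|\ge\nu\|\lambda\|/2$. By (9),

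$$\bar R(x,\lambda)\ge4-\tfrac12\lambda^Tx+\tfrac12\alpha\nu\|\lambda\|. \tag{12}$$

At the feasible point $(w_\sigma,aw_\sigma)$, the choice $u=4-a/2$ gives

$$\bar R(w_\sigma,aw_\sigma)\le4-\frac a2+\frac{\nu a}{2\beta}=4-\frac a2+\frac a{64}.$$

Let $(x,\lambda,u^\circ)$ minimize $\Theta_0$. The last three displays imply

$$(a-\lambda^Tx)+\alpha\nu\|\lambda\|\le a/16 .$$

Since $\lambda^Ty\le a$ for all $y\in X$, it follows that

$$\lambda^Tx\ge\tfrac{15}{16}a,\qquad \|\lambda\|\le\frac{2a}{\alpha\beta}.$$

Write $\lambda(A)=\sum_{j\in A}\lambda_j$. Then $\lambda^Tw_\tau=a\lambda(A_\tau)$, and generators not of the form $w_\tau$ have $\lambda^Ty\le a/8$. Hence $\lambda(A_\sigma)\ge\frac{15}{16}$ for some $\sigma$. For $\tau\ne\sigma$,

$$\lambda(A_\tau)\le\tfrac1{16}+\sqrt{\eta k}\,\|\lambda\|\le\tfrac5{16}.$$

So every generator $y\ne w_\sigma$ satisfies $\lambda^Ty\le\lambda^Tw_\sigma-a/2$.

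Write $x=(1-\pi)w_\sigma+\pi y$, with $\pi\in[0,1]$ and $y$ in the convex hull of the other generators. Then

$$D:=\tfrac12\lambda^T(w_\sigma-x)\ge\pi a/4,\qquad\|x-w_\sigma\|\le2\pi .$$

Replace $(x,u^\circ)$ by $(w_\sigma,u^\circ-D)$. In the ordinary scenarios, (9) shows that the argument of $h_\mu$ is replaced by its average over $\epsilon_0$. By Jensen's inequality, their contribution does not increase. In the rare scenarios, the argument increases by at most $2B\pi+D$. The change in $\Theta_0$ is therefore at most

$$-D+\frac p\beta(2B\pi+D)\le-\frac D2 .$$

Minimality forces $D=0$. Thus $\pi=0$ and $x=w_\sigma$.

*Step 5: perturbing the rare scenarios.* Let $V=\min\Theta_0$. For any $\tau$, permute the entries of $\lambda$ by a permutation that takes $A_\sigma$ to $A_\tau$, and call the result $\lambda^\tau$. By (9) and (10), $g(w_\tau,\lambda^\tau,\xi)$ has the same law under $P_0$ as $g(w_\sigma,\lambda,\xi)$. Hence $\theta_\tau=(w_\tau,\lambda^\tau,u^\circ)$ has value $V$ for every $\tau$.

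Let $h_\mu'$ denote the right derivative. Optimality of $u^\circ$ gives $P_0h_\mu'(g-u^\circ)\ge\beta$. The ordinary losses at $w_\sigma$ are at most $5$, so $h_\mu'(\frac{47}8-u^\circ)\ge\beta-p\ge\beta/2$. By convexity,

$$h_\mu\big(\tfrac{47}8+\tfrac1{32}-u^\circ\big)-h_\mu\big(\tfrac{47}8-u^\circ\big)\ge\beta/64. \tag{13}$$

Let $\zeta\in(0,1]$. For every $\sigma$, define $P_\sigma$ by changing the probability of $(t,b)$ to $p(1-\zeta b\sigma_t)/(2T)$. Its objective is

$$\Theta_\sigma(\theta)=\Theta_0(\theta)-\frac{p\zeta}{2\beta}Z_\sigma(\theta),\qquad Z_\sigma(\theta)=\frac1T\sum_{t=1}^T\sigma_tD_t(\theta),$$

where

$$D_t(\theta)=h_\mu\big(g(x,\lambda,(t,1))-u\big)-h_\mu\big(g(x,\lambda,(t,-1))-u\big).$$

By (10) and (13), $Z_\sigma(\theta_\sigma)\ge\beta/64$. Hence $\min\Theta_\sigma\le V-p\zeta/128$.

*Step 6: no output suits many laws.* Call $(x,\lambda)$ *good for $\sigma$* if its error under $P_\sigma$ is at most $p\zeta/256$. Since $\Theta_0\ge V$, this implies $Z_\sigma(x,\lambda,u)\ge\beta/128$ for some $u\in U$. The function $Z_\sigma$ is $2$-Lipschitz in $u$. Thus $Z_\sigma\ge\beta/256$ at some point of a fixed $(\beta/512)$-net of $U$, whose size is a constant.

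We have $|D_t|\le B$, and $D_t$ does not depend on $\sigma$. Apply Hoeffding's inequality to a uniformly random $\sigma$, and take a union bound over the net. For $T$ large, any fixed $(x,\lambda)$ is then good for at most a fraction $e^{-2c_1T}$ of all $\sigma$, where $c_1>0$ is a constant.

Fix a method, and let $G_\sigma$ be the event that its output is good for $\sigma$. The preceding bound gives $2^{-T}\sum_\sigma P_0^N(G_\sigma)\le e^{-2c_1T}$. Also, $P_0(dP_\sigma/dP_0)^2=1+p\zeta^2$. The Cauchy–Schwarz inequality yields

$$2^{-T}\sum_\sigma P_\sigma^N(G_\sigma)\le(1+p\zeta^2)^{N/2}e^{-c_1T}.$$

Choose $\zeta=\min\{1,\sqrt{c_1T/(Np)}\}$. The right side is at most $e^{-c_1T/2}\le1/2$. For some $\sigma$, the error therefore exceeds

$$\frac{p\zeta}{256}=\frac1{256}\min\Big\{p,\sqrt{c_1pT/N}\Big\}$$

with probability at least $1/2$. Since $p\ge ck^{-1/2}$ and $T\ge ck\ln(\ell/k)$, this proves (7). ∎

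**Theorem 1.** There is a constant $K_0$ such that, for $d=\min\{n,m\}\ge K_0$, $N\ge1$ and $0\le\mu\le\beta/256$,

$$\mathcal E_\mu(n,m,N)\ge cr, \tag{14}$$

with $r$ as in (2). If also $\ln d\le N\le d^{3/2}$, then

$$\mathcal E_0(n,m,N)\ge c\Big(\frac{\ln(e+dN^{-2/3})}N\Big)^{1/3}. \tag{15}$$

*Proof.* Use Lemma 5 with $\ell=\lfloor d/2\rfloor\ge d/3$. For (14), take

$$k=\Big\lfloor\min\big\{\ell/K_1,\ (\beta/(256\mu))^2,\ N^{2/3}\big\}\Big\rfloor\ge1 .$$

Since $N\ge k^{3/2}$, both terms of (7) are at least $k^{1/4}/\sqrt N$, which is at least $cr$.

For (15), put $\vartheta=\ln(e+dN^{-2/3})\le2N$ and

$$k=\max\big\{1,\ \lfloor(N/\vartheta)^{2/3}/(3K_1)\rfloor\big\}.$$

Then $k$ has order $(N/\vartheta)^{2/3}$. Either $k=1$ or $\ell/k\ge K_1dN^{-2/3}$. In both cases, $\ell/k\ge K_1$ and $\ln(\ell/k)\ge c\vartheta$. So both terms of (7) are at least $c(\vartheta/N)^{1/3}$. ∎

**Remark 1.** In [5], $\xi$ has a continuous density on a compact set and the $F_j$ are continuously differentiable in $\xi$. The instance can be put in this form. Represent the scenarios by disjoint intervals carrying fixed continuous bump densities, and keep the data constant on each interval. Between the intervals, join the data smoothly by convex combinations, which preserve Assumption A. The position within an interval carries no information about $\sigma$.

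## 5. Convergence Rate of Global Optimal Solutions

Let $m\ge2$, $N\ge2$ and $0\le\mu\le1$, and fix $P$. We restrict $\theta$ to $\Omega=X\times\Lambda\times U$ and put $\Delta(\theta)=\Theta(\theta)-\min\Theta$. Then $R_P(x,\lambda)-\min R_P\le\Delta(\theta)$. On $\Omega$, the function $f_\theta$ is bounded by $K$ and is $K$-Lipschitz for the norm $\|x\|+\|\lambda\|_1+|u|$. It is convex in $(x,u)$, and it is convex in $\lambda$.

Let $\Lambda_s=\{\lambda\in\Lambda:s\lambda\in\mathbb Z^m\}$. We have $|\Lambda_s|\le m^s$ and $|\Lambda_s|\le\binom{m+s}s$. For $0<\delta\le1$, put

$$s(\delta)=\Big\lceil\frac1{\delta(\delta+\mu)}\Big\rceil .$$

**Lemma 6.** Let $\theta=(x,\lambda,u)\in\Omega$ and $0<\delta\le1$. There is $\theta'=(x,\lambda',u)$ with $\lambda'\in\Lambda_{s(\delta)}$ and

$$\Delta(\theta')+\|f_{\theta'}-f_\theta\|_P^2\le\Delta(\theta)+K\delta. \tag{16}$$

There is also such a $\theta'$ with $\lambda'\in\Lambda_{\lceil1/\delta\rceil}$ and $\|f_{\theta'}-f_\theta\|_P^2\le K\delta$.

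*Proof.* Let $\lambda'$ be the average of $s$ independent random vertices of $\Lambda$, each with mean $\lambda$. For each $\xi$, the vector $F_{\lambda'}(x,\xi)$ has mean $F_\lambda(x,\xi)$ and mean squared deviation at most $4L^2/s$.

By (4), the map $z\mapsto h_\mu(\Gamma_x(z)-u)$ is $2$-Lipschitz. For $\mu>0$, its gradient is $(2/\mu)$-Lipschitz, and the first-order term of its Taylor expansion has mean zero. Hence

$$\mathbb E\|f_{\theta'}-f_\theta\|_P^2\le K/s,\qquad \mathbb E\Delta(\theta')\le\Delta(\theta)+K\min\{s^{-1/2},(\mu s)^{-1}\}.$$

For $s=s(\delta)$, both $1/s$ and the minimum are at most $2\delta$, so some realization satisfies (16). For the last assertion, take $s=\lceil1/\delta\rceil$. ∎

The next lemma is the main estimate. Its first bound depends only on $m$ and $\delta$ if we use the term $1/\delta$, although the class of all losses can have entropy proportional to $n$.

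**Lemma 7.** For $0<\delta\le1$, the class $\mathcal F_\delta=\{f_\theta:\theta\in\Omega,\ \Delta(\theta)\le\delta\}$ has a $K\sqrt\delta$-net in $L^2(P)$, contained in $\mathcal F_\delta$, of size at most $e^{H(\delta)}$. Here $H(\delta)$ is the smaller of

$$\ln|\Lambda_{s(\delta)}|+K\min\Big\{\frac1\delta,\ n\ln\frac2\delta\Big\}\qquad\text{and}\qquad K\Big(\frac{\ln m}\delta+n\ln\frac2\delta\Big). \tag{17}$$

*Proof.* Write $v=(x,u)$ and $f_\theta=f(v,\lambda)$. For each $\lambda'\in\Lambda_{s(\delta)}$, let $v_{\lambda'}$ minimize $Pf(\cdot,\lambda')$ on $X\times U$. Let $\gamma_{\lambda'}$ be the subgradient given by Lemma 3, so that $\|\gamma_{\lambda'}\|\le K$.

Let $\Delta(\theta)\le\delta$, and choose $\theta'$ as in (16). Define $\psi$ by

$$f_{\theta'}=f(v_{\lambda'},\lambda')+\gamma_{\lambda'}^T(v-v_{\lambda'})+\psi .$$

Convexity and boundedness give $0\le\psi\le K$. By Lemma 3,

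$$P\psi\le Pf_{\theta'}-Pf(v_{\lambda'},\lambda')\le\Delta(\theta')\le K\delta .$$

Hence $\|\psi\|_P^2\le K\delta$. So $f_\theta$ is within $K\sqrt\delta$ of one of $|\Lambda_{s(\delta)}|$ families of functions that are affine in $v$.

By Lemma 2, each family has a $\sqrt\delta$-cover of logarithmic size at most $K/\delta$. Covering $X\times U$ directly gives logarithmic size at most $Kn\ln(2/\delta)$. This proves the first bound.

The second bound follows from the last assertion of Lemma 6 and a $\sqrt\delta$-net of $X\times U$. Finally, moving the centers into $\mathcal F_\delta$ at most doubles the radius. ∎

Put $\delta_j=2^{-j}$. For $0<\varepsilon\le1$, let

$$\Sigma(\varepsilon)=\sum_{j\ge1:\ \delta_j\ge\varepsilon}\Big(\sqrt{\frac{\delta_jH(\delta_j)}N}+\frac{H(\delta_j)}N\Big).$$

**Lemma 8.** Let $\mathcal C\subset\Omega$ be finite and nonrandom. Suppose that $\hat\theta\in\mathcal C$ minimizes $P_Nf_\theta$ over $\mathcal C$ to within $\kappa\ge0$. Then, for $0<\varepsilon\le1$,

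$$\mathbb E\Delta(\hat\theta)\le2\min_{\mathcal C}\Delta+2\kappa+K\Big(\varepsilon+\frac{1+\ln|\mathcal C|}N+\Sigma(\varepsilon)\Big). \tag{18}$$

*Proof.* Let $\theta^\circ$ minimize $\Delta$ on $\mathcal C$. For $\theta\in\mathcal C$, let $j(\theta)$ be the largest $j\ge1$ with $\delta_j\ge\max\{\Delta(\theta),\varepsilon\}$, or $0$ if there is none. Then $\delta_{j(\theta)}\le2(\Delta(\theta)+\varepsilon)$.

Put $\pi_0\theta=f_{\theta^\circ}$. For $1\le j\le j(\theta)$, let $\pi_j\theta$ be a nearest point to $f_\theta$ in the net of $\mathcal F_{\delta_j}$. Then

$$f_\theta-f_{\theta^\circ}=\sum_{j=1}^{j(\theta)}(\pi_j\theta-\pi_{j-1}\theta)+(f_\theta-\pi_{j(\theta)}\theta).$$

The function $H$ is nonincreasing, so there are at most $e^{2H(\delta_j)}$ differences at level $j$. Each is bounded by $K$ and has second moment at most $K\delta_j$. Let $W$ be the sum, over the levels, of their largest absolute deviations under $P-P_N$. Lemma 1 gives $\mathbb EW\le K\Sigma(\varepsilon)$.

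The final difference is bounded by $K$ and has second moment at most $K(\Delta(\theta)+\varepsilon)$. By Lemma 1 and a union bound, with probability at least $1-e^{-t}$, all $\theta\in\mathcal C$ satisfy

$$(P-P_N)(f_\theta-\pi_{j(\theta)}\theta)\le\tfrac12\big(\Delta(\theta)+\varepsilon\big)+K\frac{\ln|\mathcal C|+t}N .$$

Insert these bounds into

$$\Delta(\hat\theta)\le\Delta(\theta^\circ)+\kappa+(P-P_N)(f_{\hat\theta}-f_{\theta^\circ}).$$

Moving $\frac12\Delta(\hat\theta)$ to the left and integrating the tail in $t$ gives (18). ∎

**Theorem 2.** Let Assumption A hold, with $m,N\ge2$ and $0\le\mu\le1$. Every measurable choice $\hat\theta$ of a global optimal solution of the SSAA problem (6) satisfies

$$\mathbb E\Delta(\hat\theta)\le K\Big(\frac{m^{1/4}+\ln(2\min\{n,N\})}{\sqrt N}+\frac{(n+m)\ln N}N\Big). \tag{19}$$

*Proof.* Put $\varepsilon=m^{1/4}/\sqrt N$. We may assume $\varepsilon\le1$, because $\Delta\le K$.

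For $s\ge1$, write $s_-=\min\{s,m\}$ and $s_+=\max\{s,m\}$. Then

$$\ln|\Lambda_s|\le s_-\ln(2es_+/s_-)\le Ks_-^{7/8}s_+^{1/8}\le K\sqrt{ms}. \tag{20}$$

Since $s(\delta_j)\le4^j$, this gives

$$\delta_j\ln|\Lambda_{s(\delta_j)}|\le K\sqrt m\,\min\{4^j/m,\ m/4^j\}^{3/8}.$$

The square roots of these bounds sum to at most $Km^{1/4}$, because they decrease geometrically on both sides of $4^j=m$. For the other term in the first bound of (17),

$$\sum_{j\ge1:\ \delta_j\ge\varepsilon}\sqrt{\min\{1,\ n\delta_j\ln(2/\delta_j)\}}\le K\ln(2\min\{n,N\}).$$

Also, $H(\delta_j)\le K\sqrt m/\delta_j$, so the terms $H(\delta_j)/N$ sum to at most $K\sqrt m/(\varepsilon N)=K\varepsilon$. Therefore

$$\Sigma\big(m^{1/4}/\sqrt N\big)\le K\,\frac{m^{1/4}+\ln(2\min\{n,N\})}{\sqrt N}. \tag{21}$$

Now take a $1/N$-net $\mathcal C$ of $\Omega$ with $\ln|\mathcal C|\le K(n+m)\ln N$. Then $\min_{\mathcal C}\Delta\le K/N$. A point of $\mathcal C$ nearest to $\hat\theta$ minimizes $P_Nf_\theta$ to within $K/N$, and its excess $\Delta$ is within $K/N$ of that of $\hat\theta$. Lemma 8 and (21) give (19). ∎

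## 6. Sharpness of the Lower Bound

The last term of (19) is large in high dimension. It can be removed by splitting the sample.

**Theorem 3.** For $n\ge1$, $m,N\ge2$ and $0\le\mu\le1$, the minimax error $\mathcal E_\mu(n,m,N)$ is at most $K$ times each of

$$\text{(i)}\ \ \frac{m^{1/4}+\ln(2\min\{n,N\})}{\sqrt N},\qquad\qquad \text{(ii)}\ \ \Big(\frac{\ln(e+mN^{-2/3})}N\Big)^{1/3},$$

$$\text{(iii)}\ \ \sqrt{\frac{\ln m}{\mu N}}\,\ln N\quad(\mu>0),\qquad\qquad \text{(iv)}\ \ \frac{n^{1/4}\ln^2(mN)}{\sqrt N}.$$

In particular, $\mathcal E_\mu(n,m,N)\le Kr\ln^2(mN)$.

*Proof.* For (i)–(iii), we use the following method with a parameter $\varepsilon\ge c/\sqrt N$. If the chosen $\varepsilon$ exceeds $1$, the bound is trivial.

For each $\lambda\in\Lambda_{s(\varepsilon)}$, run stochastic approximation in $(x,u)\in X\times U$ on the first half of the sample. Let $\mathcal C$ be the set of resulting triples. Return the member of $\mathcal C$ with the smallest average of $f_\theta$ on the second half.

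By Lemma 6, some nonrandom $\lambda\in\Lambda_{s(\varepsilon)}$ admits a point of excess at most $K\varepsilon$. Lemma 4, applied to this single $\lambda$, gives $\mathbb E\min_{\mathcal C}\Delta\le K\varepsilon$. Now apply Lemma 8 conditionally on the first half. Halving $N$ only changes the constants, so the expected error is at most

$$K\big(\varepsilon+N^{-1}\ln|\Lambda_{s(\varepsilon)}|+\Sigma(\varepsilon)\big). \tag{22}$$

(i) Take $\varepsilon=m^{1/4}/\sqrt N$. By (20), $\ln|\Lambda_{s(\varepsilon)}|\le K\sqrt m/\varepsilon=K\varepsilon N$. The claim follows from (21).

(ii) Take $\varepsilon=(\vartheta/N)^{1/3}$, where $\vartheta=\ln(e+mN^{-2/3})$. Then $\ln(e+em\varepsilon^2)\le K\vartheta$. For $\varepsilon\le\delta\le1$, the bound $\ln|\Lambda_s|\le s\ln(e+em/s)$ gives

$$\ln|\Lambda_{s(\delta)}|+\delta^{-1}\le K\delta^{-2}\big(\vartheta+\ln(\delta/\varepsilon)\big)\le K\vartheta\,\delta^{-3/2}\varepsilon^{-1/2}.$$

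The $j$th term of $\Sigma(\varepsilon)$ is thus at most $K\varepsilon(\varepsilon/\delta_j)^{1/4}$, and (22) is at most $K\varepsilon$.

(iii) Take $\varepsilon=\sqrt{\ln m/(\mu N)}$. Both $\ln|\Lambda_{s(\delta)}|$ and $H(\delta)$ are at most $K\ln m/(\mu\delta)$. The sum $\Sigma(\varepsilon)$ has at most $K\ln N$ terms, each at most $K\varepsilon$. Hence (22) is at most $K\varepsilon\ln N$.

(iv) If $n>N^{2/3}$, this follows from (ii). Otherwise take $\varepsilon=N^{-1/2}$ and exchange the roles of the variables. For each $(x,u)$ in an $\varepsilon$-net of $X\times U$, run entropic stochastic approximation in $\lambda$ on the first half of the sample. The resulting set $\mathcal C$ satisfies

$$\ln|\mathcal C|\le Kn\ln N,\qquad \mathbb E\min_{\mathcal C}\Delta\le K\sqrt{\ln m/N}.$$

For $\varepsilon\le\delta\le1$, the two bounds in (17) give

$$\delta H(\delta)\le K\min\{\ln m/\delta,\ \ln m+n\delta\ln N\}\le K\sqrt n\,\ln(mN).$$

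By the second bound, the terms $H(\delta_j)/N$ sum to at most $K(\ln m/\sqrt N+n\ln^2N/N)$. Since $n/N\le n^{1/4}/\sqrt N$, Lemma 8 applied to the second half proves (iv). ∎

**Corollary 1.** Let $n=m=d$ be larger than a constant. Up to factors depending only on $\alpha$ and $L$,

$$\mathcal E_0(d,d,N)\asymp\begin{cases}\Big(\dfrac{\ln(e+dN^{-2/3})}N\Big)^{1/3},&\ln d\le N\le d^{3/2},\\[3mm] \dfrac{d^{1/4}}{\sqrt N},&N\ge d^{3/2}.\end{cases}$$

If $N\ge d^{3/2}\ln^2d$, global optimal solutions of (6) attain this order for the unsmoothed model whenever $0\le\mu\le d^{1/4}/\sqrt N$.

*Proof.* The first assertion combines Theorem 1 with Theorem 3(i) and (ii). In the range of the second assertion, $d\ln N/N\le Kd^{1/4}/\sqrt N$, so (19) is at most $Kd^{1/4}/\sqrt N$. Smoothing changes the objective by at most $\mu\ln2/\beta$. ∎

**Corollary 2.** Under Assumption A, the scalar CVaR model ($m=1$) has minimax error at most $K/\sqrt N$. For $m,N\ge2$, the expected residual model $\min_{x,\lambda}\mathbb Eg(x,\lambda,\xi)$ has minimax error at most $K\sqrt{\ln m/N}\,\ln N$. Both bounds are independent of $n$.

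*Proof.* The first assertion is the known consequence of Lemma 4. For the second, take $f_\theta=g$. The proof of Theorem 3(iii) uses only boundedness, Lipschitz continuity, convexity in $(x,u)$, and a $(K/\mu)$-Lipschitz gradient with respect to $F_\lambda$. By (4), these properties hold for $g$ with $\mu=1$. ∎

For example, let $n=m=N$ be large. Corollary 2 bounds the error by $KN^{-1/2}\ln^{3/2}N$ if either the risk aversion or the multiple criteria are removed. With both present, Corollary 1 gives the exact order $(\ln N/N)^{1/3}$. The difference comes from (12): CVaR charges for the noise in proportion to $\|\lambda\|$, whereas a smooth objective charges only at order $\|\lambda\|^2$.

## 7. Conclusions

For bounded affine data satisfying Fukushima's convexity condition and a fixed confidence level, we have found the best quantitative form of the consistency theorem of Luo and Zhang. For large $n=m=d$, the unavoidable error grows as $d^{1/4}$ until it reaches about $N^{-1/3}$. Their approximation problem, with a small smoothing parameter, attains it once $N\ge d^{3/2}\ln^2d$. Substantial smoothing makes the smoothed objective easier to minimize from samples, but no choice of $\mu$ improves the minimax rate for the original model.

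The results have the usual minimax meaning, so the hard distribution depends on $N$. The hard instances satisfy the convexity condition with equality, and their feasible sets have exponentially many generators. The upper bounds count samples and do not bound computation. We have not determined the dependence on $\alpha$, the effect of a fixed margin in the convexity condition, or the rate for stationary points.
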